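# A Short Proof of the Optimal Regret of Linear Contextual Bandits under a Generalized Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Tang and Wang showed that the two-armed linear contextual bandit with margin exponent $\alpha\in(0,1]$ and margin width $\delta$ has minimax regret $T^{\frac{1-\alpha}{2}}d^{\frac{1+\alpha}{2}}\delta^{-\alpha}$, up to logarithmic factors, once $T\gtrsim d\delta^{-2}$. We give short proofs of both halves of this result. The upper bound is proved for their algorithm, with their tuning and assumptions, from a single Chernoff bound for the confidence intervals and the textbook bound for sample covariance matrices. The lower bound follows from one application of Jensen's inequality to one family of instances. It needs no reduction to estimation, packing set, Fano inequality or case distinction on $\alpha$. It also holds for every horizon and every $d\ge2$, with an absolute constant.

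**Key words:** linear contextual bandits, margin condition, self-normalization, change of measure.

## 1. Introduction

In the linear response bandit of Goldenshluger and Zeevi (2013), a decision maker repeatedly sees a random context $x\in\mathbb R^d$ and chooses between two arms whose mean rewards are linear in $x$. The problem is hard when the difference $\Delta(x)$ of the two means is often small. A margin condition $\mathbb P[|\Delta(x)|<h]\le(h/\delta)^\alpha$ limits how often this happens.

Mao, Tang and Wang, henceforth MTW, determined the joint dependence of the optimal regret on $T$, $d$ and $\delta$. Their Theorem 1 bounds the regret of a successive elimination algorithm that does not know the margin parameters. Their Theorem 2 is the matching lower bound. We reprove both theorems. Table 1 compares our proofs with theirs, which are the only earlier proofs of these statements that we know.

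**Table 1.** Ingredients of the proofs.

| | MTW | This paper |
|---|---|---|
| Confidence intervals | Covering net, Azuma's inequality, confidence ball, then a tail bound for the new context | One exponential moment |
| Gram matrices | Comparison with i.i.d. sums | The same |
| Hard contexts | Gaussian for $\alpha=1$; Beta-scaled Gaussian mixture for $\alpha<1$ | One Gaussian mixture |
| Lower bound argument | Reduction of He et al. (2022), Gilbert–Varshamov packing, Cauchy ratios, Fano's inequality | Jensen's inequality |
| Auxiliary statements | Nine lemmas and a claim | Two lemmas |
| Range of lower bound | $d\ge9$, $T\gtrsim d\delta^{-2}$, constant depends on $\alpha$ | $d\ge2$, all $T$, constant $1/60$ |

### 1.1. Our contributions

**A direct lower bound.** The larger simplification is in the lower bound. The expected reward of a decision rule is the inner product of the unknown parameter with a vector determined by the rule. A change of measure bounds this inner product directly, so misclassification probabilities never appear. Moreover, the margin condition needs to be tight only at the scale $\sqrt{d/T}$, which makes the Beta factor in the contexts of MTW unnecessary.

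**One estimate for the confidence intervals.** We normalize the noise sum by the top eigenvalue of the Gram matrix. By convexity, each change of this normalization has only an additive cost, and a Chernoff bound follows. This also supplies a justification missing from inequality (18) of MTW. That inequality applies Azuma's bound with a variance that depends on past noise, which is not valid in general (see Chen et al. 2026).

### 1.2. Additional related works

From MTW we keep the algorithm, the comparison of its Gram matrices with i.i.d. sums, and the regret decomposition in Section 4.2. Our hard context distribution is theirs with the Beta factor deleted and the weights changed.

An exponential moment that grows linearly in time appears in Chen et al. (2026, Section 3.1), for scalar self-normalized martingales with Rademacher noise. Inequality (10) below is a vector bound of the same type, and we owe the idea to that work. Averaging over a Gaussian test vector is a standard device (de la Peña et al. 2004, Hsu et al. 2012).

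Hypercube priors are customary for linear bandits (Lattimore and Szepesvári 2020, Chapter 24). Han et al. (2020) prove lower bounds with Gaussian contexts. Goldenshluger and Zeevi (2009) and Li et al. (2021) prove lower bounds of order $T^{(1-\alpha)/2}$ in univariate and sparse models. Representing a decision rule by its average feature vector underlies the reduction of Hanna et al. (2023). Our Jensen step is the Donsker–Varadhan inequality, used as in Russo and Zou (2016) and Xu and Raginsky (2017).

None of these results is invoked below. The only non-elementary result we quote is Fact 1 in Section 4.2, a version of which MTW also use.

## 2. Problem Setup

In period $t\in[T]$ the policy sees $x_t\in\mathbb R^d$, chooses $a_t\in\{1,2\}$, and receives $Y_t=\langle x_t,\beta^{(a_t)}\rangle+\varepsilon_t$. The contexts are i.i.d. with law $\mathcal P_x$. The noises are i.i.d. with $\mathbb Ee^{s\varepsilon_t}\le e^{\sigma^2s^2/2}$ for all real $s$. Contexts, noises and the policy's random seed are mutually independent.

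Let $H_t$ consist of the seed and all observations before period $t$. A policy is *admissible* if $a_t$ is a measurable function of $(H_t,x_t)$. Put $\Delta(x)=\langle x,\beta^{(1)}-\beta^{(2)}\rangle$ and
$$
r_t=\max_i\langle x_t,\beta^{(i)}\rangle-\langle x_t,\beta^{(a_t)}\rangle\in\{0,|\Delta(x_t)|\},\qquad \mathrm{Regret}(T)=\sum_{t=1}^Tr_t .
$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and $L=\log T$.

### 2.1. Main Assumptions

The assumptions are those of MTW. Here $x\sim\mathcal P_x$.

**Assumption A1 (Sub-Gaussian contexts).** $\mathbb Ex=0$ and $\mathbb Ee^{\langle u,x\rangle}\le e^{a^2\|u\|^2/2}$ for all $u\in\mathbb R^d$.

**Assumption A2 (Bounded coefficients).** $\|\beta^{(1)}\|,\|\beta^{(2)}\|\le b_0$.

**Assumption A3 (Eigenvalues).** The matrices $\Sigma_1=\mathbb E[xx^\top\mathbb 1\{\Delta(x)>0\}]$ and $\Sigma_2=\mathbb E[xx^\top\mathbb 1\{\Delta(x)<0\}]$ satisfy $\Sigma_i\succeq\underline\lambda I$, where $\underline\lambda>0$.

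**Assumption A4 (Margin).** $\mathbb P[|\Delta(x)|<h]\le(h/\delta)^\alpha$ for all $h>0$, where $\delta>0$ and $\alpha\in(0,1]$.

Assumptions A1 and A2 give $\mathbb Exx^\top\preceq a^2I$ and $\mathbb E\Delta(x)^2\le(2ab_0)^2$.

Both bounds are expressed through the increasing function $\psi(h)=h\min\{1,(h/\delta)^\alpha\}$. It satisfies
$$
\psi(kh)\le k^2\psi(h)\quad\text{for }k\ge1, \tag{1}
$$
and the target rate is
$$
\mathcal R:=T\,\psi\big(\sqrt{d/T}\big)=\min\Big\{\sqrt{dT},\;T^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}\delta^{-\alpha}\Big\}.
$$

## 3. The Algorithm: Successive Elimination

Let $V_t^{(i)}=\sum_{\tau\le t}x_\tau x_\tau^\top\mathbb 1\{a_\tau=i\}$. Let $\zeta_1,\dots,\zeta_T$ be independent uniform draws from $\{1,2\}$.

**Algorithm 1 (MTW).** The input is $\omega_0$. Start with $\widehat\beta_0^{(i)}=0$ and $\rho_0^{(i)}=\infty$. In period $t$:

1. For each arm $i$, form the closed interval $I_t^{(i)}$ with center $\langle x_t,\widehat\beta_{t-1}^{(i)}\rangle$ and radius $\rho_{t-1}^{(i)}\omega_0$.
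2. If the intervals are disjoint, play the arm with the higher interval. Otherwise play $\zeta_t$.
3. If $V_{t-1}^{(1)}$ and $V_{t-1}^{(2)}$ are both nonsingular, let $\widehat\beta_t^{(i)}$ be the least squares estimate from all pulls of arm $i$ so far, and set
$$
\rho_t^{(i)}=\frac{\sqrt{\lambda_{\max}(V_t^{(i)})}}{\lambda_{\min}(V_t^{(i)})},\qquad i=1,2.
$$
Otherwise keep the previous values.

This is the radius that MTW analyze; see the proof of their Lemma 7. Their pseudocode places the square root over the whole ratio, which would keep $\rho_t^{(i)}$ from ever falling below one.

## 4. Main Result: Regret Upper Bound

**Theorem 1.** *Let Assumptions A1–A4 hold and let $T\ge2$. Algorithm 1 with $\omega_0=2a\sigma\sqrt{3(d+\log T)\log(2T^4)}$ satisfies*
$$
\mathbb E[\mathrm{Regret}(T)]\le C(1+\log T)^3\min\Big\{\sqrt{dT},\;T^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}\delta^{-\alpha}\Big\},
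$$
*where $C$ depends only on $a,b_0,\underline\lambda,\sigma$.*

The constants $C_0,C_1,C_2$ below depend only on the same four quantities.

### 4.1. A Technical Lemma on Confidence Intervals

**Lemma 1.** *In the setting of Theorem 1, $\mathbb P\big[\langle x_t,\beta^{(i)}\rangle\notin I_t^{(i)}\big]\le2T^{-3}$ for all $t\in[T]$ and $i\in\{1,2\}$.*

The proof is in Appendix A.

### 4.2. Proof of Theorem 1

We use the standard bound for sample second moment matrices.

**Fact 1** (Vershynin 2012, Theorem 5.39 and Remark 5.40). *Let $y_1,\dots,y_n\in\mathbb R^d$ be i.i.d. with $\mathbb P[|\langle u,y_1\rangle|>s]\le2e^{-s^2/(2a^2)}$ for all unit $u$ and all $s\ge0$. There are $c_a,C_a>0$, depending only on $a$, such that for each $s\ge0$, with probability at least $1-2e^{-c_as^2}$,*
$$
\Big\|\frac1n\sum_{\tau\le n}y_\tau y_\tau^\top-\mathbb Ey_1y_1^\top\Big\|\le\max\{\epsilon,\epsilon^2\},\qquad \epsilon=\frac{C_a\sqrt d+s}{\sqrt n}.
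$$

Let $y_\tau^{(i)}=x_\tau\mathbb 1\{\zeta_\tau=i\text{ and arm }i\text{ is strictly better at }x_\tau\}$. For each $i$ these vectors are i.i.d., with second moment matrix $\Sigma_i/2$. By A1, Fact 1 applies to each of the three sequences $(x_\tau)$, $(y_\tau^{(1)})$ and $(y_\tau^{(2)})$. Take $s^2=3L/c_a$ and $n_0=\lceil C_0(d+L)\rceil$, with $C_0$ so large that $\max\{\epsilon,\epsilon^2\}\le\underline\lambda/4$ for $n\ge n_0$.

Let $\mathcal G$ be the event that all three deviations are at most $\underline\lambda/4$ for every $n_0\le n\le T$, and that all $2T$ intervals contain their true means. Fact 1, Lemma 1 and a union bound give $\mathbb P[\mathcal G^c]\le10T^{-2}$.

On $\mathcal G$ a strictly better arm is never eliminated, so it is played whenever $\zeta_\tau$ points to it. Hence, for $n_0\le n\le T$,
$$
\frac{\underline\lambda n}4I\preceq\sum_{\tau\le n}y_\tau^{(i)}y_\tau^{(i)\top}\preceq V_n^{(i)}\preceq\sum_{\tau\le n}x_\tau x_\tau^\top\preceq\Big(a^2+\frac{\underline\lambda}4\Big)nI. \tag{2}
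$$
It follows that $\rho_{t-1}^{(i)}<C_1/\sqrt t$ for all $t>t_0:=n_0+1$.

On $\mathcal G$ the worse arm is played only when the two intervals meet. For $t>t_0$ this forces
$$
|\Delta(x_t)|\le2\big(\rho_{t-1}^{(1)}+\rho_{t-1}^{(2)}\big)\omega_0<h_t:=4C_1\omega_0/\sqrt t .
$$
Thus $\mathbb E[r_t\mathbb 1_{\mathcal G}]\le h_t\,\mathbb P[|\Delta(x_t)|<h_t]\le\psi(h_t)$ for $t>t_0$. For every $t$, the Cauchy–Schwarz inequality gives $\mathbb Er_t\le2ab_0$ and $\mathbb E[r_t\mathbb 1_{\mathcal G^c}]\le2ab_0\sqrt{10}/T$. Therefore
$$
\mathbb E[\mathrm{Regret}(T)]\le2ab_0\big(\min\{T,t_0\}+\sqrt{10}\big)+\sum_{t=1}^T\psi(h_t). \tag{3}
$$

We have $h_t\le C_2(1+L)\sqrt{T/t}\cdot\sqrt{d/T}$ for some $C_2\ge1$. By (1), the sum in (3) is at most
$$
C_2^2(1+L)^2\,\mathcal R\sum_{t\le T}\frac1t\le C_2^2(1+L)^3\,\mathcal R .
$$

The first term in (3) is $O\big((1+L)\min\{T,d\}\big)$, so it remains to check that $\min\{T,d\}=O(\mathcal R)$. Markov's inequality and A4 give $\frac12\le\mathbb P[|\Delta(x)|<4ab_0]\le(4ab_0/\delta)^\alpha$, and hence $\delta^\alpha\le2\max\{1,4ab_0\}$. Both $\sqrt{dT}$ and $T^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}$ are at least $\min\{T,d\}$. So $\min\{T,d\}\le2\max\{1,4ab_0\}\,\mathcal R$. $\square$

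## 5. Main Result: Regret Lower Bound

As in MTW, the noise in this section is $\mathcal N(0,1)$.

**Theorem 2.** *Let $d\ge2$, $T\ge1$ and $\alpha,\delta\in(0,1]$. For every admissible policy there is an instance satisfying Assumptions A1–A4, with $a=b_0=1$ and $\underline\lambda=1/4$, on which*
$$
\mathbb E[\mathrm{Regret}(T)]\ge\frac1{60}\min\Big\{T,\;\sqrt{dT},\;T^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}\delta^{-\alpha}\Big\}.
$$

This contains Theorem 2 of MTW. Indeed, if $T\ge c\,d\delta^{-2}$ with $c\in(0,1]$, then
$$
T^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}\delta^{-\alpha}=\sqrt{dT}\Big(\frac d{T\delta^2}\Big)^{\alpha/2}\le\sqrt{dT/c}\le T/c,
$$
so the regret is at least $\frac c{60}T^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}\delta^{-\alpha}$. The theorem also shows that the $\sqrt{dT}$ branch of Theorem 1 is sharp, up to logarithms, for $d\le T\le d\delta^{-2}$.

### 5.1. The Hard Instances

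Set
$$
\gamma=\frac1{\sqrt{\max\{T,d\}}},\qquad g=\gamma\sqrt{d-1},\qquad p=\frac15\min\{1,(g/\delta)^\alpha\},\qquad \mu=\sqrt{2/\pi}.
$$
The context is $x=(\xi,z)$, where $z\sim\mathcal N(0,I_{d-1})$. The scalar $\xi$ is independent of $z$. It equals $0$ with probability $p$ and is standard normal otherwise. For $\theta\in\{-\gamma,\gamma\}^{d-1}$, take
$$
\beta^{(1)}=-\beta^{(2)}=\tfrac12(\delta,\theta),\qquad\text{so that}\qquad\Delta(x)=\delta\xi+\langle\theta,z\rangle,\quad\|\theta\|=g. \tag{4}
$$

**Lemma 2.** *Every instance in (4) satisfies Assumptions A1–A4 with $a=b_0=1$ and $\underline\lambda=1/4$.*

The verification is in Appendix B.

### 5.2. Proof of Theorem 2

Draw $\theta$ uniformly from the cube. It suffices to bound the regret averaged over $\theta$. Fix $t\in[T]$, and encode the action as $s_t=s_t(H_t,x_t)$, equal to $+1$ for arm 1 and $-1$ for arm 2. Then
$$
Y_t=\tfrac12s_t\Delta(x_t)+\varepsilon_t,\qquad r_t=\tfrac12\big(|\Delta(x_t)|-s_t\Delta(x_t)\big).
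$$

*The regret is governed by an inner product.* Average the decision rule over a fresh $z\sim\mathcal N(0,I_{d-1})$:
$$
m=\mathbb E_z\big[s_t(H_t,(0,z))\,z\big].
$$
This vector is a function of $H_t$ alone. It has $\|m\|\le\mu$, because $\langle u,m\rangle\le\mathbb E|\langle u,z\rangle|=\mu$ for every unit vector $u$. Since $r_t\ge0$ and $x_t$ is independent of $(\theta,H_t)$,
$$
\mathbb Er_t\ge\mathbb E[r_t\mathbb 1\{\xi_t=0\}]=\frac p2\big(\mu g-\mathbb E\langle\theta,m\rangle\big). \tag{5}
$$

*The inner product is small.* Let $P$ be the law of $(\theta,H_t)$. Let $Q$ be its law when $\theta$ is still uniform but the rewards are generated with $0$ in place of $\theta$. Under $Q$, the vector $\theta$ is independent of $m$. So for every $\eta>0$,
$$
\mathbb E_Qe^{\eta\langle\theta,m\rangle}=\mathbb E_Q\prod_j\cosh(\eta\gamma m_j)\le e^{\eta^2\gamma^2\mu^2/2}\le e^{\eta^2\mu^2/(2T)}. \tag{6}
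$$
The two laws differ only in that the conditional mean of $Y_\tau$ is shifted by $\nu_\tau=\frac12s_\tau\langle\theta,z_\tau\rangle$. They are therefore equivalent, and under $P$,
$$
\Lambda:=\log\frac{dP}{dQ}=\sum_{\tau<t}\Big(\nu_\tau\varepsilon_\tau+\frac{\nu_\tau^2}2\Big),\qquad\mathbb E_P\Lambda=\frac{(t-1)g^2}8. \tag{7}
$$
Jensen's inequality gives
$$
\mathbb E_P[\eta\langle\theta,m\rangle-\Lambda]\le\log\mathbb E_Pe^{\eta\langle\theta,m\rangle-\Lambda}=\log\mathbb E_Qe^{\eta\langle\theta,m\rangle}.
$$
Inserting (6) and (7) and choosing $\eta=Tg/(2\mu)$, we obtain
$$
\mathbb E_P\langle\theta,m\rangle\le\frac{Tg^2}{8\eta}+\frac{\eta\mu^2}{2T}=\frac{\mu g}2. \tag{8}
$$

By (5) and (8), the average regret is at least $Tp\mu g/4=\mu T\psi(g)/20$. Finally, $\sqrt2\,g\ge\min\{1,\sqrt{d/T}\}$ and $\psi(1)=1$, so (1) gives $2T\psi(g)\ge\min\{T,\mathcal R\}$. Since $\mu/40>1/60$, the theorem follows. $\square$

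## 6. Conclusion

Both bounds come down to the quantity $T\psi(\sqrt{d/T})$. Successive elimination errs only on contexts whose gap is within logarithmic factors of $\sqrt{d/t}$ or smaller, and the margin condition limits the mass of those contexts. Conversely, when a constant fraction of the permitted mass lies at gaps of order $\sqrt{d/T}$, no policy can collect more than half of the available reward there, on average over the instances.

## Appendix A: Proof of Lemma 1

Fix the arm $i$ and drop it from the notation. With the convention $0/0=0$, put
$$
w_n=x_n\mathbb 1\{a_n=i\},\qquad v_n=\lambda_{\max}(V_n),\qquad Z_n=\frac{\sum_{\tau\le n}\varepsilon_\tau w_\tau}{\sigma\sqrt{v_n}}.
$$

*An exponential moment.* Fix $u\in\mathbb R^d$ and let
$$
A_n=\langle u,Z_n\rangle,\qquad B_n=u^\top V_nu/v_n\in[0,\|u\|^2],\qquad M_n=e^{A_n-B_n/2}.
$$
The numbers $\kappa=\sqrt{v_{n-1}/v_n}\in[0,1]$ and $q=\langle u,w_n\rangle/\sqrt{v_n}$ are determined by $(H_n,x_n)$, and
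$$
A_n=\kappa A_{n-1}+q\varepsilon_n/\sigma,\qquad B_n=\kappa^2B_{n-1}+q^2 .
$$
Integrating out $\varepsilon_n$ gives
$$
\mathbb E[M_n\mid H_n,x_n]\le e^{\kappa A_{n-1}-\kappa^2B_{n-1}/2}=M_{n-1}^{\kappa}\big(e^{\kappa B_{n-1}/2}\big)^{1-\kappa}\le M_{n-1}+e^{\|u\|^2/2}, \tag{9}
$$
because a weighted geometric mean of two positive numbers is at most their sum. As $M_0=1$, we get $\mathbb EM_n\le(n+1)e^{\|u\|^2/2}$. Using $B_n\le\|u\|^2$ once more,
$$
\mathbb Ee^{\langle u,Z_n\rangle}\le(n+1)\,e^{\|u\|^2}\qquad\text{for all }u\in\mathbb R^d. \tag{10}
$$

*The Chernoff bound.* Let $D=(\widehat\beta_{t-1}-\beta)/(\sigma\rho_{t-1})$, with $D=0$ if $\rho_{t-1}=\infty$. The interval $I_t$ misses the true mean exactly when $|\langle x_t,D\rangle|>\omega_0/\sigma$. When $\rho_{t-1}$ is finite, $\widehat\beta_{t-1}-\beta=\sigma\sqrt{v_{t-1}}\,V_{t-1}^{-1}Z_{t-1}$. Hence $\|D\|\le\|Z_{t-1}\|$ in all cases.

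Let $G\sim\mathcal N(0,I_d)$ be independent of everything else, and define $\eta>0$ by $2\eta^2=L/(d+L)$. Since $x_t$ is independent of $D$, Assumption A1 and (10) with $u=\eta G$ give
$$
\mathbb Ee^{\pm\eta\langle x_t,D\rangle/a}\le\mathbb Ee^{\eta^2\|Z_{t-1}\|^2/2}=\mathbb Ee^{\langle\eta G,Z_{t-1}\rangle}\le T\,\mathbb Ee^{\eta^2\|G\|^2}=T\Big(1+\frac Ld\Big)^{d/2}\le T^{3/2}.
$$
The choice of $\omega_0$ gives $\eta\omega_0/(a\sigma)=\sqrt{6L\log(2T^4)}\ge\sqrt{24}\,L\ge\frac92L$. By Markov's inequality, the interval misses with probability at most $2T^{3/2}T^{-9/2}=2T^{-3}$. $\square$

## Appendix B: Proof of Lemma 2

The law of $x$ is a mixture of two centered Gaussians with covariance at most $I$, which gives A1. Assumption A2 holds because $\delta,g\le1$.

The law of $\Delta(x)$ is $p\,\mathcal N(0,g^2)+(1-p)\,\mathcal N(0,\delta^2+g^2)$, which has no atom. Since $x$ and $-x$ have the same law,
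$$
\Sigma_1=\Sigma_2=\tfrac12\mathbb Exx^\top\succeq\tfrac{1-p}2I\succeq\tfrac25I,
$$
and A3 follows.

Assumption A4 is trivial for $h>\delta$. For $0<h\le\delta$, we use that the standard normal density is at most $\mu/2$ and that $\mu<4/5$:
$$
\mathbb P[|\Delta(x)|<h]\le p\min\Big\{1,\frac hg\Big\}+\frac45\cdot\frac h\delta\le\frac15\Big(\frac g\delta\Big)^\alpha\Big(\frac hg\Big)^\alpha+\frac45\Big(\frac h\delta\Big)^\alpha=\Big(\frac h\delta\Big)^\alpha.\qquad\square
$$

## References

Chen, Fan, Jian Qian, Alexander Rakhlin, Nikita Zhivotovskiy. 2026. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

de la Peña, Victor H., Michael J. Klass, Tze Leung Lai. 2004. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* **32**(3) 1902–1933.

Goldenshluger, Alexander, Assaf Zeevi. 2009. Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability* **19**(4) 1603–1633.

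Goldenshluger, Alexander, Assaf Zeevi. 2013. A linear response bandit problem. *Stochastic Systems* **3**(1) 230–261.

Han, Yanjun, et al. 2020. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.

Hanna, Osama A., Lin F. Yang, Christina Fragouli. 2023. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *Conference on Learning Theory*.

He, Jiahao, Jiheng Zhang, Rachel Q. Zhang. 2022. A reduction from linear contextual bandits lower bounds to estimations lower bounds. *International Conference on Machine Learning*, 8660–8677.

Hsu, Daniel, Sham M. Kakade, Tong Zhang. 2012. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* **17**(52) 1–6.

Lattimore, Tor, Csaba Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

Li, Ke, Yun Yang, Naveen N. Narisetty. 2021. Regret lower bound and optimal algorithm for high-dimensional contextual linear bandit. arXiv:2109.11612.

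Mao, Xiaojie, Zhiyuan Tang, Yining Wang. On the optimal regret of linear contextual bandit under generalized margin condition. Manuscript.

Russo, Daniel, James Zou. 2016. Controlling bias in adaptive data analysis using information theory. *Artificial Intelligence and Statistics*.

Vershynin, Roman. 2012. Introduction to the non-asymptotic analysis of random matrices. *Compressed Sensing: Theory and Applications*. Cambridge University Press, 210–268.

Xu, Aolin, Maxim Raginsky. 2017. Information-theoretic analysis of generalization capability of learning algorithms. *Advances in Neural Information Processing Systems* **30**.
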